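\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs}
\usepackage[margin=1in]{geometry}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ffr}{\mathfrak{F}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\trans}{^{\mathsf T}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Leb}{\mathrm{Leb}}

\title{\Large The Smallest Sobolev and Lipschitz Ensembles\\ for Fr\'echet Sufficient Dimension Reduction}
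\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ensemble method for Fr\'echet sufficient dimension reduction replaces a metric space-valued response $Y$ by real-valued transformations $f(Y)$ and combines their central subspaces. The existing kernel ensembles are infinite. In this paper, we ask how many transformations are needed when the law of $Y$ is dominated by a given probability measure $\lambda$. The answer is governed by the integrability of their gradients. On every complete separable metric space and for every $\lambda$, we construct an ensemble of $k$ continuous functions with gradients in $L_{s_1}(\lambda),\dots,L_{s_k}(\lambda)$ whenever $\sum_i 1/s_i>1$. In particular, three functions of finite Dirichlet energy suffice. On an $m$-dimensional manifold, $m+1$ Lipschitz functions suffice. If $m\ge2$ and $\lambda$ has a density bounded below on some open set, there are no other possibilities: an ensemble with exponents $s_i\in[1,\infty]$ exists if and only if $\sum_i1/s_i>1$ or $k>m$. For a common exponent $s$, the smallest size is then $r+1$, where $r=\min(\lfloor s\rfloor,m)$, and the best ensemble of size $k>r$ retains exactly the fraction $1-r/k$ of the inverse regression signal in the worst case. The same formulas hold with $m=\infty$ for a class of infinite-dimensional laws, including examples on the Wasserstein space. All results are at the population level.
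\end{abstract}

\section{Introduction}

Regression problems whose responses are distributions, covariance matrices or directions have become common, and in many of them the predictor has too many components for nonparametric smoothing. Sufficient dimension reduction (SDR) removes the components that carry no information about the response. Let $X$ be a random vector in $\R^p$ and $Y$ a random object in a metric space $(\Omega_Y,d)$. The target of SDR is the central subspace $\Scal_{Y|X}$, the smallest subspace $\Scal$ for which $Y\indep X|P_\Scal X$, where $P_\Scal$ is the orthogonal projection. For real-valued $Y$, its estimators include sliced inverse regression (SIR; \citealt{li1991}) and the sliced average variance estimate (SAVE; \citealt{cook1991}). \citet{ying2022} gave an inverse regression method for random objects.

Building on \citet{yin2011}, \citet{zhang2024} showed how to apply any classical SDR method to a random object. They call a family $\Ffr$ of real functions on $\Omega_Y$ a \emph{CS-ensemble} if
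\begin{equation}\label{eq:cs}
\spn\{\Scal_{f(Y)|X}: f\in\Ffr\}=\Scal_{Y|X},
\end{equation}
and a \emph{CMS-ensemble} if the same holds with central mean subspaces on the left. They prove that the sections $\kappa(\cdot,y)$ of a bounded universal kernel form a CMS-ensemble, and hence a CS-ensemble. This family is infinite, and their estimator runs the classical method once for each observation.

A CS-ensemble, however, uses the whole conditional law of each $f(Y)$, so it might be far smaller than a CMS-ensemble. How small can it be? Some regularity must be required, because a single Borel injection of $\Omega_Y$ into $\R$ satisfies \eqref{eq:cs}. The statistically relevant requirement is that $f(Y)$ not be too sensitive to errors in $Y$, since random objects are usually estimated rather than observed. The Gaussian and Laplacian kernel sections are Lipschitz, so their sensitivity is bounded. More generally, one can ask that the sensitivity $|\nabla f(Y)|$ have a finite moment of order $s$.

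In this paper, we determine the exact trade-off between these moments and the size of the ensemble. Fix a probability measure $\lambda$ that dominates the law of $Y$.
\begin{itemize}
\item On any complete separable metric space, there is a CS-ensemble whose members have sensitivities in $L_{s_1}(\lambda),\dots,L_{s_k}(\lambda)$ as soon as
\begin{equation}\label{eq:kraft}
1/s_1+\dots+1/s_k>1.
\end{equation}
This needs neither finite dimension nor any condition on $\lambda$.
\item On an $m$-dimensional manifold, there is a CS-ensemble of $m+1$ Lipschitz functions.
\item Suppose that $m\ge2$ and that $\lambda$ has a density bounded below on some open set. If $k\le m$ and \eqref{eq:kraft} fails, then for any such $k$ functions there is a regression in which $Y$ depends on $X$ but each $f_i(Y)$ is independent of $X$.
\end{itemize}
Under the assumptions of the last item, we also find the largest fraction of the SIR candidate matrix that $k$ members with a common exponent can be guaranteed to retain. For the kernel ensembles on the sphere and on positive definite matrices, the corresponding fraction is zero.

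The closest earlier results come from the theory of superpositions. \citet{kolmogorov1957} and \citet{ostrand1965} showed that an $m$-dimensional compact metric space carries $2m+1$ continuous functions $f_i$ such that every continuous function is a sum $\sum_i g_i\circ f_i$. Such functions form a CS-ensemble for all laws at once, and on a cube they can be taken Lipschitz \citep{fridman1967,kahane1975}. \citet{sternfeld1985} proved that $2m+1$ functions are necessary for this representation when $m\ge2$. For continuously differentiable $f_i$ on a planar domain, the sums are not even dense \citep{vitushkin1967}. We show that once a dominating measure is fixed, $2m+1$ drops to $m+1$ for Lipschitz members, and to a number that does not depend on the dimension for Sobolev members. We are not aware of earlier work that determines these numbers.

Other families that determine a law are either infinite or restricted to special models. The projective resampling method of \citet{li2008} rests on all linear functions of $Y$, and \citet{santos2026} use infinite families built from distance functions. Finitely many linear functions suffice for elliptical laws, but not in general \citep{fraiman2022}. The techniques that we borrow are credited where they are used.

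Section~\ref{sec:erasure} defines the regularity classes and gives a sufficient condition for a finite family to be a CS-ensemble. Section~\ref{sec:construct} contains the two constructions. Section~\ref{sec:size} shows that they are optimal. Section~\ref{sec:spaces} applies the results to the Wasserstein space, positive definite matrices and the sphere, and Section~\ref{sec:discuss} discusses their limitations. Complete proofs follow in the Supplementary Material.

\section{Finite Ensembles and a Sufficient Condition}\label{sec:erasure}

\subsection{Setting and regularity classes}
Throughout, $\Omega_Y$ is a Borel subset of a complete separable metric space, and $\lambda$ is a Borel probability measure on $\Omega_Y$. We write $P_Y$ for the law of $Y$, $f_\#\mu$ for the image of a measure $\mu$ under $f$, and $\Leb$ for Lebesgue measure.

We call $\Ffr$ a \emph{CS-ensemble for $\lambda$} if \eqref{eq:cs} holds for every $p$ and every $(X,Y)$ with $P_Y\ll\lambda$ for which the central subspaces in \eqref{eq:cs} exist. Existence requires only mild conditions on $X$ \citep{yin2008}. One may take $\lambda=P_Y$. One may also take $\lambda$ equivalent to a volume measure, in which case one ensemble serves all responses with a density.

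Let $\Lip u$ be the Lipschitz constant of $u:\Omega_Y\to\R$, and let $\lip u(y)$ be the limit of its Lipschitz constants on balls shrinking to $y$. The function $\lip u$ is upper semicontinuous. It equals $|\nabla u|$ for smooth $u$ on a Riemannian manifold.

\begin{definition}\label{def:class}
For $0<s<\infty$, the class $\Lcal_s(\lambda)$ consists of the sums $\sum_{n\ge1}u_n$ of bounded Lipschitz functions such that
\[
\sum_n\sup|u_n|<\infty,\qquad \sum_n\|\lip u_n\|_{L_s(\lambda)}<\infty.
\]
The class $\Lcal_\infty(\lambda)$ consists of the bounded Lipschitz functions.
\end{definition}

All these functions are bounded and uniformly continuous. On a compact Riemannian manifold with its normalized volume and $1\le s<\infty$, smooth approximation shows that $\Lcal_s(\lambda)$ is the set of continuous functions in the Sobolev space $W^{1,s}$. The case $s=2$ is that of finite Dirichlet energy. On a general space, Definition~\ref{def:class} is a strong form of the definition of Sobolev functions by approximation \citep{cheeger1999}.

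\subsection{Erasure families}
Our ensembles have the following property. The value $f_i(Y)$ sometimes identifies $Y$, one can tell from the value when this is so, and only a few members fail at a time.

\begin{definition}\label{def:erasure}
Let $0\le r<k$ be integers. Borel functions $f_1,\dots,f_k$ form an \emph{$r$-erasure family for $\lambda$} if there are Borel sets $\Omega_0\subseteq\Omega_Y$ and $Z_1,\dots,Z_k\subseteq\R$, with $\lambda(\Omega_0)=1$, such that
\begin{enumerate}
\item if $y,y'\in\Omega_0$ and $f_i(y)=f_i(y')\in Z_i$, then $y=y'$;
\item every $y\in\Omega_0$ satisfies $f_i(y)\in Z_i$ for at least $k-r$ indices $i$.
\end{enumerate}
\end{definition}

Many measures of signal have the form $M(Y)=E\,\Gamma(P_{X|Y})$, where $\Gamma$ is a measurable map from distributions on $\R^p$ to positive semidefinite matrices or to $[0,\infty]$. The SIR matrix $\var\{E(X|Y)\}$ and the SAVE matrix $E\{I_p-\var(X|Y)\}^2$ are of this form. So is the mutual information, for which $\Gamma$ is the Kullback--Leibler divergence from $P_X$.

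\begin{proposition}\label{prop:erasure}
An $r$-erasure family for $\lambda$ is a CS-ensemble for $\lambda$. Moreover, if $P_Y\ll\lambda$ and the expectations exist, then
\begin{equation}\label{eq:signal}
\frac1k\sum_{i=1}^kM\{f_i(Y)\}\succeq\Big(1-\frac rk\Big)M(Y).
\end{equation}
\end{proposition}

Here $\succeq$ is the Loewner order. Thus, if a classical method has a positive semidefinite candidate matrix that is Fisher consistent for each $\Scal_{f_i(Y)|X}$, the average of the $k$ matrices is Fisher consistent for $\Scal_{Y|X}$. The classical method is run $k$ times, whatever the sample size.

\section{Construction of Finite Ensembles}\label{sec:construct}

\subsection{Sobolev ensembles on a general metric space}

\begin{theorem}\label{thm:sobolev}
Let $\lambda$ be any Borel probability measure on $\Omega_Y$. Let $0\le r<k$ and $s_1,\dots,s_k\in(0,\infty)$, and suppose that
\[
\sum_{i\in I}1/s_i>1\quad\text{for every }I\subseteq\{1,\dots,k\}\text{ with }r+1\text{ elements}.
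\]
Then there is an $r$-erasure family for $\lambda$ with $f_i\in\Lcal_{s_i}(\lambda)$ for every $i$.
\end{theorem}

With $r=k-1$, the hypothesis is \eqref{eq:kraft}. With $k=1$ and $s_1<1$, the theorem gives one continuous function that is injective on a set of full measure. Continuity alone therefore places no restriction on the size of an ensemble.

The proof alternates two steps. The first acts where more than $r$ members fail to be locally constant. There we compose $f_i$ with a fine staircase of slope $L^{1/s_i}$ and random phase. This multiplies the energy density by at most $L$, while the members in $I$ all remain nonconstant with probability at most $L^{-\sum_I1/s_i}$. The energy of the offending region therefore contracts. The second step gives distinct values to small pieces of the flat regions. The first step follows the principle of the constructions, by staircase laminates and related methods, of Sobolev maps with vanishing minors \citep{hencl2011,liu2016,faraco2018}. The random phases allow it to be carried out for any measure on a metric space.

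\subsection{Lipschitz ensembles on a manifold}
The preceding construction gives no bound on the gradients. To obtain one, we use the dimension. We call $\Omega_Y$ a \emph{Lipschitz $m$-manifold} if every point has an open neighborhood that is bi-Lipschitz homeomorphic to an open subset of $\R^m$.

\begin{theorem}\label{thm:lipschitz}
Let $\lambda$ be any Borel probability measure on a Lipschitz $m$-manifold, and let $k>m$. Then there is an $m$-erasure family for $\lambda$ consisting of $k$ bounded Lipschitz functions.
\end{theorem}

These functions are explicit, apart from parameters drawn at random. On a coordinate cube, $f_i$ is a constant multiple of
\[
\prod_{j=1}^m\phi_i(x_j)\{1-\phi_i(x_j)\}\exp\{\alpha_j\phi_i(x_j)\}.
\]
The $\phi_i$ are singular functions of the type studied by \citet{salem1943}, made Lipschitz by a common reparametrization as in \citet{kahane1975}. Each coordinate erases at most one member, which is the counting device of \citet{kolmogorov1957}. The use of random parameters to obtain almost sure injectivity follows \citet{alberti2019} and \citet{baranski2020}.

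\section{The Smallest Size of an Ensemble}\label{sec:size}

\subsection{A lower bound}
A lower bound requires $\lambda$ to be spread out, since one Lipschitz function suffices when $\lambda$ has finite support. We say that $\lambda$ has \emph{$l$ free coordinates} if there are a standard Borel probability space $(W,\pi)$, a constant $c>0$ and a Borel injection $\iota:(0,1)^l\times W\to\Omega_Y$ such that $\iota(\cdot,w)$ is Lipschitz uniformly in $w$ and
\begin{equation}\label{eq:free}
\lambda\ge c\,\iota_\#(\Leb\otimes\pi).
\end{equation}

\begin{assumption}\label{ass}
One of the following holds.
\begin{enumerate}
\item[(A)] $\Omega_Y$ is a Lipschitz $m$-manifold with $2\le m<\infty$, and on a nonempty open subset of some chart, $\lambda$ is at least a positive multiple of Lebesgue measure.
\item[(B)] $\lambda$ has $l$ free coordinates for every $l$. In this case we put $m=\infty$.
\end{enumerate}
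\end{assumption}

In case (A), $\lambda$ has $m$ free coordinates with $W$ a single point.

\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{ass} holds. Let $1\le k\le m$ and $f_i\in\Lcal_{s_i}(\lambda)$ for $i=1,\dots,k$, where $\sum_i1/s_i\le1$. Then, for every $p$, there is a regression with $X\sim N(0,I_p)$ and $P_Y=\lambda$ in which each $f_i(Y)$ is independent of $X$, while $\Scal_{Y|X}$ has dimension one, $\var\{E(X|Y)\}\ne0$, and the mutual information of $X$ and $Y$ is positive and finite.
\end{theorem}

Since $P_Y=\lambda$ in this regression, tailoring the ensemble to the law of $Y$ does not help. The proof uses the classical fact that a Jacobian is a divergence (see \citealt{ball1977}). By H\"older's inequality, the Jacobians involved are integrable when \eqref{eq:kraft} fails.

\subsection{Exact size and optimal retention}
Define the \emph{retention} of $\{f_1,\dots,f_k\}$ as the largest $\rho$ such that
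\[
\frac1k\sum_{i=1}^k\var[E\{X|f_i(Y)\}]\succeq\rho\,\var\{E(X|Y)\}
\]
for every square-integrable $X$ that is jointly distributed with $Y\sim\lambda$. Our main result combines the three preceding theorems. We use the conventions $1/\infty=0$ and $\lfloor\infty\rfloor=\infty$.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds.
\begin{enumerate}
\item Let $s_1,\dots,s_k\in[1,\infty]$. A CS-ensemble $\{f_1,\dots,f_k\}$ for $\lambda$ with $f_i\in\Lcal_{s_i}(\lambda)$ exists if and only if
\[
\sum_{i=1}^k1/s_i>1\qquad\text{or}\qquad k>m.
\]
\item Let $s\in[1,\infty]$ and $r=\min(\lfloor s\rfloor,m)$. The smallest CS-ensemble for $\lambda$ in $\Lcal_s(\lambda)$ has $r+1$ members if $r<\infty$, and there is no finite one if $r=\infty$. The largest retention of $k$ members of $\Lcal_s(\lambda)$ is $\max(1-r/k,0)$, and it is attained. The value is the same if retention is defined by mutual information.
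\end{enumerate}
\end{theorem}

\begin{remark}
The proofs also settle the almost everywhere form of Kolmogorov's superposition problem for these classes. Let $m\ge2$, $s\in[1,\infty]$ and $r=\min(\lfloor s\rfloor,m)$. There are fixed $f_1,\dots,f_{r+1}\in\Lcal_s(\Leb)$ on $(0,1)^m$ such that every Borel function equals a sum $\sum_ig_i\circ f_i$ almost everywhere, with Borel $g_i$. For any $r$ functions in that class, the sums with bounded Borel $g_i$ are not dense in $L_1$.
\end{remark}

\subsection{Comparison with kernel ensembles}
The Fr\'echet SIR matrix of \citet{zhang2024} averages the SIR matrices of $\kappa(Y,y')$ over $y'\sim P_Y$. The next proposition shows that positive retention requires members with flat parts, even if the ensemble is infinite.

\begin{proposition}\label{prop:kernel}
Suppose Assumption~\ref{ass}(A) holds. Let $\kappa$ be a continuous kernel such that every $\kappa(\cdot,y')$ is Lipschitz and has nonzero gradient almost everywhere on the open set in that assumption. Let $Y\sim\lambda$. Then, for any probability measure $\omega$ on $\Omega_Y$, there are bounded real random variables $X_n$ such that
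\[
\frac{\int\var[E\{X_n|\kappa(Y,y')\}]\,d\omega(y')}{\var\{E(X_n|Y)\}}\longrightarrow0.
\]
\end{proposition}

\section{Important Metric Spaces and their Smallest Ensembles}\label{sec:spaces}

\subsection{Wasserstein space}
The quadratic Wasserstein distance between univariate distributions is the $L_2$ distance between their quantile functions. This space is complete and separable, so Theorem~\ref{thm:sobolev} gives an ensemble of three members of $\Lcal_2(\lambda)$ for every $\lambda$. To see that three can be necessary, let $\lambda$ be the law of the distribution with quantile function
\[
t\mapsto t+\sum_{j\ge1}4^{-j}\xi_j\frac{\sin(j\pi t)}{j\pi},
\]
where the $\xi_j$ are independent and uniform on $(0,1)$. The first $l$ scores are free coordinates, so Assumption~\ref{ass}(B) holds. The smallest ensemble in $\Lcal_s(\lambda)$ has $\lfloor s\rfloor+1$ members for $1\le s<\infty$, and no finite Lipschitz ensemble exists.

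For normal responses $Y=N(\mu,\sigma^2)$, the distance is the Euclidean distance between the pairs $(\mu,\sigma)$. If this pair has a continuous density, Assumption~\ref{ass}(A) holds with $m=2$, and the smallest Lipschitz ensemble has three members.

\subsection{Space of symmetric positive definite matrices}
The $b\times b$ positive definite matrices form a Lipschitz manifold of dimension $b(b+1)/2$ under the Frobenius, log-Euclidean and affine-invariant metrics. Assumption~\ref{ass}(A) holds if $b\ge2$ and $\lambda$ has a continuous density, as a Wishart law does. Proposition~\ref{prop:kernel} then applies to the Gaussian and Laplacian kernels.

\subsection{The sphere}
On the sphere $\mathbb S^m$ with $m\ge2$, take $\lambda$ uniform. One family of $m+1$ Lipschitz functions is then a CS-ensemble for every response with a density, and no family of $m$ Lipschitz functions is. With $2m$ Lipschitz members one can retain half of the SIR matrix, whereas the geodesic Laplacian kernel ensemble has retention zero in the sense of Proposition~\ref{prop:kernel}. Table~\ref{tab} collects some values.

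\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
Response & $m$ & $s=1$ & $s=2$ & $s=4$ & Lipschitz\\
\midrule
Normal distribution, or point on $\mathbb S^2$ & 2 & 2 & 3 & 3 & 3\\
$2\times2$ positive definite matrix & 3 & 2 & 3 & 4 & 4\\
$3\times3$ positive definite matrix & 6 & 2 & 3 & 5 & 7\\
Random quantile function above & $\infty$ & 2 & 3 & 5 & none\\
\bottomrule
\end{tabular}
\caption{Size of the smallest finite CS-ensemble in $\Lcal_s(\lambda)$ under Assumption~\ref{ass}.}\label{tab}
\end{table}

\section{Discussion}\label{sec:discuss}
The size of a CS-ensemble can be exchanged for its stability at an exact rate. Under Assumption~\ref{ass}, each additional finite moment of the sensitivity costs one additional member, until the dimension of the response is reached. The size depends neither on the number of predictors nor on the dimension of the central subspace.

The results have two limitations. First, they concern population quantities. The members that we construct carry information at arbitrarily fine scales, so a sample version may need many slices to approach \eqref{eq:signal}. We claim no finite-sample advantage over kernel ensembles. Second, the constructions hold for every $\lambda$, but their optimality is proved only under Assumption~\ref{ass}. We have not determined the smallest size for other laws, such as those carried by fractal sets.

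\section*{Supplementary Material}

We use the Lusin--Souslin theorem: an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse \citep[Section 15.A]{kechris1995}.

\subsection*{S.1\quad Proof of Proposition~\ref{prop:erasure}}
The map $f_i$ is injective on $\Omega_0\cap f_i^{-1}(Z_i)$. Replace $Z_i$ by the image of this set, which is Borel, and let $\tau_i:Z_i\to\Omega_0$ be the Borel inverse. For $y\in\Omega_0$, let $N(y)\ge k-r$ be the number of indices with $f_i(y)\in Z_i$. Given a Borel function $g$ on $\Omega_Y$, put $g_i=(g/N)\circ\tau_i$ on $Z_i$ and $g_i=0$ elsewhere. Then
\[
g=\sum_{i=1}^kg_i\circ f_i\quad\text{on }\Omega_0,
\]
and the $g_i$ are bounded if $g$ is.

Let $P_Y\ll\lambda$, so that $Y\in\Omega_0$ almost surely, and let $\Scal$ be the left side of \eqref{eq:cs}. Then $f_i(Y)\indep X|P_\Scal X$ for every $i$. By the last display, $E\{g(Y)|X\}$ is a function of $P_\Scal X$ for every bounded Borel $g$. Hence $\Scal_{Y|X}\subseteq\Scal$. The reverse inclusion holds because each $f_i(Y)$ is a function of $Y$.

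The event $A_i=\{f_i(Y)\in Z_i\}$ is determined by $f_i(Y)$, and $Y=\tau_i\{f_i(Y)\}$ almost surely on it. So, for a Borel set $B$, the variable $1_{A_i}P(X\in B|Y)$ is almost surely a function of $f_i(Y)$, and it equals $1_{A_i}P\{X\in B|f_i(Y)\}$. Letting $B$ range over a countable generating algebra gives $P_{X|f_i(Y)}=P_{X|Y}$ almost surely on $A_i$. Since $\Gamma\succeq0$,
\[
\sum_iM\{f_i(Y)\}\succeq\sum_iE\{1_{A_i}\Gamma(P_{X|Y})\}\succeq(k-r)M(Y).
\]
This is \eqref{eq:signal}. \qed

\subsection*{S.2\quad Proof of Theorem~\ref{thm:sobolev}}
By the hypothesis, we can fix $L$ so large that the numbers $L_i=L^{1/s_i}$ satisfy
\begin{equation}\label{eq:L}
L_i\ge2,\qquad\sum_{|I|=r+1}\ \prod_{i\in I}L_i^{-1}\le\frac1{4L}.
\end{equation}
In this subsection, a \emph{tuple} is a $k$-tuple $f=(f_1,\dots,f_k)$ of bounded Lipschitz functions. Let $G_i(f)$ be the open set of points that have a neighborhood on which $f_i$ is constant. Let $B(f)$ be the closed set of points that lie outside $G_i(f)$ for more than $r$ indices $i$. Put
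\[
e_f=\sum_{i=1}^k(1+\lip f_i)^{s_i},\qquad\Ecal(f)=\int_{B(f)}e_f\,d\lambda.
\]
The function $e_f$ is bounded and at least one. In particular, $\lambda\{B(f)\}\le\Ecal(f)$.

\begin{lemma}\label{lem:flat}
For every tuple $f$ and every $\epsilon>0$, there is a tuple $g$ such that, for all $i$,
\[
\sup|g_i-f_i|\le\epsilon,\qquad\int\{\lip(g_i-f_i)\}^{s_i}d\lambda\le L\Ecal(f)+\epsilon,\qquad\Ecal(g)\le\tfrac14\Ecal(f)+\epsilon.
\]
\end{lemma}

\begin{proof}
Write $B=B(f)$. If $B$ is empty, take $g=f$. Otherwise, since $B$ is closed, there is $\delta>0$ such that $U=\{y:\dist(y,B)\le2\delta\}$ satisfies $L\int_{U\setminus B}e_f\,d\lambda\le\epsilon$. Let
\[
\chi=\min[1,\max\{2-\dist(\cdot,B)/\delta,0\}],\qquad\eta=\min(\delta,\epsilon).
\]
Let $v_i$ be the continuous function of period one with $v_i(0)=0$, slope $L_i-1$ on $[0,1/L_i]$, and slope $-1$ on $[1/L_i,1]$. Then $0\le v_i\le1$ and $\Lip v_i=L_i-1$. For $\theta\in[0,1]^k$, define
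\[
g_i=f_i+\eta\,\chi\,v_i(f_i/\eta+\theta_i).
\]
The first inequality of the lemma is clear. By the product rule,
\[
\lip(g_i-f_i)\le\{(L_i-1)\lip f_i+1\}1_U.
\]
Hence $\{\lip(g_i-f_i)\}^{s_i}\le Le_f1_U$, which gives the second inequality. Because $L_i\ge2$, we also have $1+\lip g_i\le L_i(1+\lip f_i)$, and so $e_g\le Le_f$.

On the open complement of $U$ we have $g=f$, so $B(g)\subseteq U$. Near a point $y\in B$ we have $\chi=1$. Thus $y\in G_i(g)$ unless the fractional part of $f_i(y)/\eta+\theta_i$ lies in $[0,1/L_i]$. If $\theta$ is uniform, these $k$ exceptional events are independent, with probabilities $1/L_i$. By \eqref{eq:L}, more than $r$ of them occur with probability at most $1/(4L)$. Fubini's theorem gives a value of $\theta$ with $\int_{B\cap B(g)}e_f\,d\lambda\le\Ecal(f)/(4L)$. For this value,
\[
\Ecal(g)\le L\int_{B\cap B(g)}e_f\,d\lambda+L\int_{U\setminus B}e_f\,d\lambda\le\tfrac14\Ecal(f)+\epsilon.\qedhere
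\]
\end{proof}

\begin{lemma}\label{lem:label}
For every tuple $g$ and every $\epsilon\in(0,1)$, there is a function $u$ with $\sup|u|+\Lip u\le\epsilon$ such that $f=(g_1+u,\dots,g_k+u)$ satisfies $\Ecal(f)\le\Ecal(g)+\epsilon$ and has the following property. There are finite sets $V_i\subseteq\R$ and a Borel set $A$, with $\lambda(A^c)\le\Ecal(g)+\epsilon$, such that
\begin{enumerate}
\item if $y,y'\in A$ and $f_i(y)=f_i(y')\in V_i$, then $d(y,y')\le\epsilon$;
\item every $y\in A$ satisfies $f_i(y)\in V_i$ for at least $k-r$ indices.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $C=\sum_i(2+\Lip g_i)^{s_i}$ and $\delta=\epsilon/(C+k+1)$. By separability, $g_i$ takes countably many values on $G_i(g)$. Choose a finite set $V_i'$ such that $R_i=G_i(g)\setminus g_i^{-1}(V_i')$ has measure at most $\delta$. By inner regularity, choose disjoint compact sets $K_1,\dots,K_J$ of diameter at most $\epsilon$ whose union $K$ has measure at least $1-\delta$. Let $\psi_j$ be a bounded Lipschitz function that equals one near $K_j$ and zero near the other sets.

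Take $u=\sum_jc_j\psi_j$, with the $c_j$ so small that $\sup|u|+\Lip u\le\epsilon$. We also require that $v+c_j-c_{j'}$ not be an atom of $(g_i)_\#\lambda$, for all $i$, all $v\in V_i'$ and all $j\ne j'$. This excludes only countably many hyperplanes of vectors $(c_j)$. It makes the set
\[
R=\bigcup_i\bigcup_{j\ne j'}\{y\in K_{j'}:g_i(y)+c_{j'}\in V_i'+c_j\}
\]
null. Define
\[
V_i=\bigcup_j(V_i'+c_j),\qquad A=K\setminus\Big\{R\cup B(g)\cup\bigcup_iR_i\Big\}.
\]
Then $\lambda(A^c)\le\Ecal(g)+(k+1)\delta$. If $y\in A$ and $f_i(y)\in V_i'+c_j$, then $y\in K_j$, because $y\notin R$. This proves property 1. A point $y\in A$ lies in at least $k-r$ of the sets $G_i(g)$. For these indices $g_i(y)\in V_i'$, and so $f_i(y)\in V_i$. This proves property 2.

Finally, $u$ is locally constant near $K$. Hence $B(f)\cap K=B(g)\cap K$ and $e_f=e_g$ on $K$. Off $K$ we have $e_f\le C$. Thus $\Ecal(f)\le\Ecal(g)+C\delta$.
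\end{proof}

We now prove the theorem. Start with $f^0=0$, for which $\Ecal(f^0)=0$, and with $\epsilon_1=1/8$. Given $f^{n-1}$ and $\epsilon_n$, apply Lemma~\ref{lem:flat} and then Lemma~\ref{lem:label}, both with $\epsilon=\epsilon_n$. This gives a tuple $f^n$, finite sets $V_{i,n}$ and a set $A_n$. Choose $\rho_n>0$ so small that distinct points of each $V_{i,n}$ are more than $2\rho_n$ apart, and that
\[
D_n=\{y:0<\dist(f_i^n(y),V_{i,n})\le2\rho_n\text{ for some }i\}
\]
has measure at most $2^{-n}$. Put $\epsilon_{n+1}=\min(\epsilon_n/2,\rho_n/4)$.

Since $\epsilon_n\le2^{-n}/4$, induction gives
\[
\max\{\Ecal(f^n),\lambda(A_n^c)\}\le\tfrac14\Ecal(f^{n-1})+2\epsilon_n\le2^{-n}.
\]
At stage $n$, two functions are added to the $i$th component. Each has supremum norm at most $\epsilon_n$. The $L_{s_i}(\lambda)$ norms of their local Lipschitz constants are at most $(2^{1-n}L+\epsilon_n)^{1/s_i}$ and $\epsilon_n$. These bounds are summable. So $f_i^n$ converges to some $f_i\in\Lcal_{s_i}(\lambda)$, and
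\[
\sup|f_i-f_i^n|\le4\epsilon_{n+1}\le\rho_n.
\]

Let $Z_{i,n}$ be the closed $\rho_n$-neighborhood of $V_{i,n}$, and put
\[
Z_i=\limsup_nZ_{i,n},\qquad\Omega_0=\liminf_n(A_n\setminus D_n).
\]
The Borel--Cantelli lemma gives $\lambda(\Omega_0)=1$. For $y\notin D_n$, we have $f_i(y)\in Z_{i,n}$ if and only if $f_i^n(y)\in V_{i,n}$.

Suppose that $y,y'\in\Omega_0$ and $f_i(y)=f_i(y')\in Z_i$. For infinitely many $n$, the numbers $f_i^n(y)$ and $f_i^n(y')$ lie in $V_{i,n}$ and differ by at most $2\rho_n$, so they are equal. Hence $d(y,y')\le\epsilon_n$ for infinitely many $n$, and $y=y'$.

Next, let $y\in\Omega_0$. For all large $n$, at least $k-r$ indices satisfy $f_i(y)\in Z_{i,n}$. An index with $f_i(y)\notin Z_i$ does so for only finitely many $n$. So at least $k-r$ indices satisfy $f_i(y)\in Z_i$. \qed

\subsection*{S.3\quad Proof of Theorem~\ref{thm:lipschitz}}
Let $\mathcal H^1$ denote one-dimensional Hausdorff measure.

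\emph{Step 1: compressing the cube.} Put $\epsilon=k^{-2m-2}$, and number the base-$k$ digits $1,\dots,k$. Let $\nu_i$ be the law of a number in $[0,1]$ with independent digits, where digit $i$ has probability $1-(k-1)\epsilon$ and each other digit has probability $\epsilon$. Its distribution function $F_i$ is continuous and strictly increasing. Put
\[
F=\frac1k\sum_iF_i,\qquad\phi_i=F_i\circ F^{-1},\qquad\Phi_i(x)=(\phi_i(x_1),\dots,\phi_i(x_m)).
\]
Each $\phi_i$ is an increasing $k$-Lipschitz homeomorphism of $[0,1]$.

Let $J_{i,n}$ be the union of the closed base-$k$ intervals of generation $n$ in which at most $n/2$ of the first $n$ digits equal $i$. Put $B_{i,N}=\bigcap_{n\ge N}J_{i,n}$ and $B_i=\bigcup_NB_{i,N}$. Each interval in $J_{i,n}$ has $\nu_i$-measure at most $\epsilon^{n/2}$. For $n\ge N$, the compact set $F_i(B_{i,N})^m$ is therefore covered by $k^{nm}$ cubes of side $\epsilon^{n/2}$, and $k^{nm}\epsilon^{n/2}=k^{-n}\to0$. Since the sets $B_{i,N}$ increase with $N$, the $\sigma$-compact set
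\[
T_i=F_i(B_i)^m\cap(0,1)^m
\]
satisfies $\mathcal H^1(T_i)=0$.

By the law of large numbers, $\nu_j(B_i)=1$ for $j\ne i$. If $t$ is uniform, then $F^{-1}(t)$ has law $k^{-1}\sum_j\nu_j$, so it almost surely lies in all but at most one of the sets $B_i$. Applying this to each of the $m$ coordinates shows that
\[
G=\{x\in(0,1)^m:\Phi_i(x)\in T_i\text{ for at least }k-m\text{ indices }i\}
\]
has Lebesgue measure one.

\emph{Step 2: dividing the manifold into cubes.} Cover $\Omega_Y$ by a sequence of open balls that have $\lambda$-null boundaries and are each contained in a chart. Remove from each ball the closures of the earlier ones. This gives disjoint open sets $O_j$ of total measure one, which we identify with open subsets of $\R^m$.

Shift the dyadic grid by a uniform vector $\xi\in[0,1]^m$. For fixed $x$ and $n\ge0$, the fractional part of $2^n(x-\xi)$ is uniform. By Fubini's theorem, we can fix $\xi$ so that, for $\lambda$-almost every $x$ in every $O_j$, this fractional part lies in $G$ for all $n$. Each $O_j$ is the union of the maximal closed cubes of the shifted grid that it contains and that have side at most one. Enumerate all these cubes as $C_1,C_2,\dots$, and let $\psi_a:C_a\to[0,1]^m$ be the rescaled coordinates. The cubes have disjoint interiors, and $\bigcup_a\psi_a^{-1}(G)$ has $\lambda$-measure one.

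\emph{Step 3: the functions.} Let $\alpha\in[0,1]^m$ and $\beta_1,\beta_2,\ldots\in[0,1]$ be independent and uniform. Define
\[
H_a(u)=c_a\exp(\beta_a+\alpha\trans u)\prod_{j=1}^mu_j(1-u_j),\qquad f_i=\sum_a1_{C_a}\cdot H_a\circ\Phi_i\circ\psi_a.
\]
The $a$th term vanishes on the boundary of the compact cube $C_a$, which is at positive distance from the complement of its set $O_j$. It is therefore Lipschitz on $\Omega_Y$. Its supremum norm and Lipschitz constant are at most $c_a$ times a number that does not depend on $\alpha$ or $\beta$. Choose $c_a>0$ to make these bounds summable. Then each $f_i$ is bounded and Lipschitz. Put $Z_i=\bigcup_aH_a(T_i)$, which is $\sigma$-compact.

\emph{Step 4: injectivity.} Fix $i$, $a$ and $u\in(0,1)^m$. We claim that, almost surely,
\begin{equation}\label{eq:nocoll}
H_{a'}(u')\ne H_a(u)\quad\text{for all }(a',u')\ne(a,u)\text{ with }u'\in T_i.
\end{equation}
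For $a'\ne a$, condition on all the parameters except $\beta_{a'}$. Then $\log H_{a'}(T_i)$ is the translate by $\beta_{a'}$ of a fixed set. That set is Lebesgue null, being a locally Lipschitz image of $T_i$. So it contains $\log H_a(u)-\beta_{a'}$ with probability zero.

For $a'=a$, it is enough to treat a compact set $T\subseteq T_i$ at a distance $\delta>0$ from $u$. On $T$, the function $\log H_a$ has a Lipschitz constant $C$ that does not depend on the parameters. Cover $T$ by subsets of diameters $\rho_n$, and pick a point $u^n$ in each. If the $n$th subset contains a solution of $H_a(u')=H_a(u)$, then $\alpha\trans(u^n-u)$ lies in a fixed interval of length $2C\rho_n$. Some coordinate of $u^n-u$ is at least $\delta/\sqrt m$ in absolute value, so this event has probability at most $2C\sqrt m\,\rho_n/\delta$. Since $\mathcal H^1(T)=0$, the sum $\sum_n\rho_n$ can be made arbitrarily small. This proves the claim.

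The set of $(u,\alpha,\beta)$ for which \eqref{eq:nocoll} fails is a projection of a $\sigma$-compact set, so it is Borel. By Fubini's theorem, we can fix $(\alpha,\beta)$ so that the following Borel set has $\lambda$-measure one:
\[
\Omega_0=\bigcup_a\big\{y\in\psi_a^{-1}(G):\text{\eqref{eq:nocoll} holds with }u=\Phi_i(\psi_a(y))\text{ for every }i\big\}.
\]
If $y\in\Omega_0$ and $f_i(y)=H_{a'}(u')$ with $u'\in T_i$, then $y=\psi_{a'}^{-1}(\Phi_i^{-1}(u'))$. This gives the first condition of Definition~\ref{def:erasure}. The second, with $r=m$, follows from the definition of $G$. \qed

\subsection*{S.4\quad Proof of Theorem~\ref{thm:lower}}
Take $\iota$ as in \eqref{eq:free}, with $l=m$ and $W$ a point in case (A), and with $l=k+1$ in case (B). Put $\mu=\Leb\otimes\pi$, $F_i=f_i\circ\iota$ and $F=(F_1,\dots,F_k)$.

If $u$ is Lipschitz, then $u\circ\iota$ is Lipschitz in $x$, and $|\nabla_x(u\circ\iota)|\le C(\lip u)\circ\iota$ almost everywhere. By Definition~\ref{def:class} and \eqref{eq:free}, it follows that $F_i(\cdot,w)\in W^{1,s_i}$ for almost every $w$, and that $\nabla_xF_i$ is jointly measurable and belongs to $L_{s_i}(\mu)$. By H\"older's inequality, every minor of $D_xF$ is $\mu$-integrable.

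We first find a bounded nonzero function $h_0$ such that
\begin{equation}\label{eq:h0}
E_\mu(h_0|F_i)=0,\qquad i=1,\dots,k.
\end{equation}
Let $q$ be the essential supremum of the rank of $D_xF$.

\emph{Case 1: $q<l$.} After renumbering, the minor $\partial(F_1,\dots,F_q)/\partial(x_1,\dots,x_q)$ is nonzero on a set of positive measure. If $q=0$, this minor is taken to be one. For a function $\psi$, write
\[
J(\psi)=\frac{\partial(F_1,\dots,F_q,\psi)}{\partial(x_1,\dots,x_{q+1})}.
\]
Choose $\psi\in C_c^\infty((0,1)^l)$ equal to $x_{q+1}$ on a cube so large that $J(\psi)$ is not almost everywhere zero. For $\theta\in C_c^\infty(\R^k)$ and almost every $w$,
\begin{equation}\label{eq:jac}
\int\theta(F)J(\psi)\,dx=-\sum_{j>q}\int\psi\,\partial_j\theta(F)\,J(F_j)\,dx.
\end{equation}
For smooth $F$, this holds because $J\{\psi\,\theta(F)\}$ is the divergence of a compactly supported field and $J(F_j)=0$ for $j\le q$. For general $F$, mollify in $x$. The functions converge almost everywhere. The $i$th gradient converges locally in $L_{s_i}$ if $s_i<\infty$, and boundedly almost everywhere if $s_i=\infty$. Each determinant in \eqref{eq:jac} involves distinct components of $F$, so it converges locally in $L_1$ by H\"older's inequality. This proves \eqref{eq:jac}.

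The right side of \eqref{eq:jac} vanishes, because $D_xF$ has rank at most $q$. Integrating over $w$ gives $E_\mu\{J(\psi)|F\}=0$. Put
\[
h_0=\sign J(\psi)-E_\mu\{\sign J(\psi)|F\}.
\]
This function is bounded and satisfies \eqref{eq:h0}. It is nonzero, because $E_\mu\{h_0J(\psi)\}=E_\mu|J(\psi)|>0$.

\emph{Case 2: $q=l$.} Since $q\le k$, we are in case (A), with $k=l=m\ge2$ and $W$ a point. Locally, a $W^{1,1}$ function agrees with a $C^1$ function, and their gradients agree, outside a set of arbitrarily small measure \citep[Section 6.6]{evans1992}. Combine this with the inverse function theorem at a density point. We obtain a compact set $K$ of positive measure and a $C^1$ diffeomorphism $g$, defined near $K$, such that $F=g$ on $K$.

The set $g(K)$ has positive measure. By continuity of translation in $L_1$, there are $t>0$ and a Borel set $D$ of positive measure such that
\[
D,\qquad D+te_1,\qquad D+te_2,\qquad D+te_1+te_2
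\]
all lie in $g(K)$. Here $e_1,e_2$ are the first two coordinate vectors. Shrink $D$ to have diameter less than $t$, so that the four sets are disjoint. Let $v$ take the values $1,-1,-1,1$ on them, and zero elsewhere. Then $v$ integrates to zero against every bounded function of a single coordinate. By a change of variables, $h_0=1_K(v\circ g)|\det Dg|$ is bounded, is nonzero and satisfies \eqref{eq:h0}.

\emph{The regression.} By \eqref{eq:free}, we have $\iota_\#(h_0\mu)=h\lambda$ for a bounded function $h$. It is nonzero, because $\iota$ is a Borel injection. Rescale it so that $|h|\le1$. By \eqref{eq:h0}, $(f_i)_\#(h\lambda)=0$ for every $i$, and in particular $\int h\,d\lambda=0$. Let $X\sim N(0,I_p)$ and
\[
P(Y\in dy|X)=\{1+\tfrac12\tanh(X_1)h(y)\}\lambda(dy).
\]
Then $P_Y=\lambda$. The conditional law of $f_i(Y)$ is $(f_i)_\#\lambda$, which does not depend on $X$.

The conditional law of $Y$ depends only on $X_1$, and $E\{h(Y)|X\}$ is a strictly increasing function of $X_1$. Hence $\Scal_{Y|X}$ is the first coordinate axis. Also $E(X_1|Y)=\frac12E(X_1\tanh X_1)h(Y)$ is not constant. Finally, the joint density with respect to $P_X\otimes\lambda$ is nonconstant and lies in $[1/2,3/2]$, so the mutual information is positive and finite. \qed

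\subsection*{S.5\quad Proof of Theorem~\ref{thm:main}}
Suppose that $\sum_i1/s_i>1$. Apply Theorem~\ref{thm:sobolev} to the $k'$ finite exponents, with $r=k'-1$, and take the other members to be zero. If instead $k>m$, apply Theorem~\ref{thm:lipschitz}, noting that $\Lcal_\infty(\lambda)\subseteq\Lcal_s(\lambda)$. In both cases Proposition~\ref{prop:erasure} gives a CS-ensemble. If neither condition holds, Theorem~\ref{thm:lower} gives a regression for which the left side of \eqref{eq:cs} is $\{0\}$ and the right side is not. This proves part 1, and the statement on size in part 2 is a special case.

For the retention, first let $k>r$. An $r$-erasure family in $\Lcal_s(\lambda)$ is given by Theorem~\ref{thm:lipschitz} if $r=m$. Otherwise $r=\lfloor s\rfloor$, so $(r+1)/s>1$, and one is given by Theorem~\ref{thm:sobolev}. By \eqref{eq:signal}, its retention is at least $1-r/k$.

Conversely, take any $k$ members of $\Lcal_s(\lambda)$ and apply Theorem~\ref{thm:lower} to the first $\min(r,k)$ of them. Let $M$ be the SIR matrix or the mutual information. In the resulting regression, $M(Y)$ is finite and nonzero, and $M\{f_i(Y)\}=0$ for these members. For the other members, $M\{f_i(Y)\}\preceq M(Y)$ by Jensen's inequality. So the retention is at most $\max(1-r/k,0)$. \qed

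\subsection*{S.6\quad Proof of Proposition~\ref{prop:kernel}}
Let $\iota$ parametrize a coordinate cube in the open set, so that $\lambda\ge c\,\iota_\#\Leb$. Since $m\ge2$, almost every $\xi\in\R^m$ is linearly independent of a given nonzero vector. By Fubini's theorem, we can fix $\xi$ such that, for $\omega$-almost every $y'$, the Lipschitz map
\[
x\mapsto(\kappa(\iota(x),y'),\,\xi\trans x)
\]
has rank two almost everywhere. By the coarea formula \citep[Section 3.4]{evans1992}, this map carries $\Leb$ to a measure with a density $q_{y'}(t,z)$.

Define $h_n$ by $h_n\lambda=c\,\iota_\#\{\cos(n\xi\trans x)\,dx\}$, and put $X_n=h_n(Y)$. Then $|X_n|\le1$. By the Riemann--Lebesgue lemma and dominated convergence,
\[
E\big|E\{X_n|\kappa(Y,y')\}\big|=c\int\Big|\int\cos(nz)\,q_{y'}(t,z)\,dz\Big|\,dt\longrightarrow0.
\]
Since $|X_n|\le1$, the numerator in the proposition tends to zero. On the other hand, $EX_n\to0$ and $E|X_n|\ge c\int\cos^2(n\xi\trans x)\,dx\to c/2$. So the denominator, which equals $\var(X_n)$, is bounded away from zero for large $n$. \qed

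\end{document}
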